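# Gaussian Noise Shaped by Local Sensitivity: A General Mechanism and Nearly Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise for differential privacy (DP) is usually calibrated to global sensitivity. Smooth sensitivity and propose-test-release let the scale of the noise follow the data, but for a general vector query they leave its shape fixed. We determine, up to logarithmic factors, how large a neighborhood of the data is needed for the shape to follow as well.

Consider any query with values in $\mathbb R^d$. Suppose that its one-record changes within distance $R$ of the data lie in an unknown centered ellipsoid whose squared semi-axes sum to at most a public bound $G^2$. For $\epsilon\le1$ and $R\ge12\log(4/\delta)/\epsilon$, we give an $(\epsilon,\delta)$-DP mechanism that is unbiased on every such data set. Up to a factor $O(\log(4/\delta))$, its root mean squared error is at most $(G/\epsilon)(1+\sqrt{d/(\epsilon R)})$. For $\delta\le(\epsilon/10d)^2$, we construct a query on which no mechanism improves on this by more than a power of $\log(1/\delta)$. If instead the coordinate-wise local sensitivities sum to at most $G$, the optimal factor is $1+\sqrt d/(\epsilon R)$, in the same sense. The main tool is a convex program that selects an enclosing ellipsoid in a Lipschitz way. We do not claim computational efficiency.

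## 1 Introduction

A data holder who releases a vector of statistics under differential privacy (DP) [1] must decide how much noise to add and in which directions. The usual answer depends on the largest change that one record can cause in any data set. Liu [2] developed this answer for the $l_p$ global sensitivity (GS) and the family of generalized Gaussian (GG) mechanisms. That paper observes that the GS can lead to excessive noise, and leaves open how to develop these mechanisms under local sensitivity.

Two lines of work reduce the noise. The first adapts its *shape* to a public description of the possible changes. It includes optimal correlated Gaussian noise [3, 4, 5] and the choice of the GG order for a public sensitivity vector [6]. The second adapts its *scale* to the data, through smooth sensitivity [7, 8, 9] or propose-test-release [10]. Inverse sensitivity [11] also adapts to the data, with guarantees in terms of a scalar modulus of continuity. Data-dependent shapes are known for particular problems, notably mean estimation and regression [12, 13, 14, 15, 16], where the structure of the problem supplies a stable estimate of the shape. We know of no such result for arbitrary queries.

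In this paper, we adapt the shape to the data for every query, and we show what this costs. Let $K_R(\mathbf x)$ be the set of one-record changes of the query within distance $R$ of the data $\mathbf x$. Suppose it lies in an ellipsoid whose squared semi-axes sum to $G^2$. If the ellipsoid were public, the Euclidean error would be about $G/\epsilon$. When it is not, the best general guarantee we know of comes from spherical noise and is about $\sqrt d\,G/\epsilon$. We show that the worst-case optimal error is as follows, up to powers of $\log(1/\delta)$, for $\epsilon\le1$, $\delta\le(\epsilon/10d)^2$ and $R\ge12\log(4/\delta)/\epsilon$.

| Set containing $K_R(\mathbf x)$ | Optimal error divided by $G/\epsilon$ | Radius at which the loss disappears |
|---|---|---|
| public ellipsoid (known, from [10]) | $1$ | $1/\epsilon$ |
| unknown axis-parallel box, half-widths summing to $G$ (Theorem 9) | $1+\sqrt d/(\epsilon R)$ | $\sqrt d/\epsilon$ |
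| unknown ellipsoid (Theorems 6 and 8) | $1+\sqrt{d/(\epsilon R)}$ | $d/\epsilon$ |

Our mechanism has GG order 2. Once $R$ is of order $d\log(1/\delta)/\epsilon$, its root mean squared error is within $O(\sqrt{\log(1/\delta)})$ of that of any fixed noise distribution calibrated to $K_R(\mathbf x)$, provided $G$ is tight and $\delta\le\epsilon^2/4$. This includes GG noise of every order.

The rest of the paper is organized as follows. Section 2 defines the local sensitivity set and presents the mechanism. Section 3 gives the lower bound. Section 4 treats coordinate-wise sensitivities. Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Locally Shaped Gaussian Mechanism

### 2.1 differential privacy (DP)

Two distributions $P,Q$ are $(\epsilon,\delta)$-indistinguishable if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$. A mechanism is $(\epsilon,\delta)$-DP if its output distributions on any two neighboring data sets are $(\epsilon,\delta)$-indistinguishable.

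Our upper bounds hold for any symmetric neighbor relation, with path distance $\operatorname{dist}$. Our lower bounds use data sets of a fixed size, where neighbors differ in one record. A query $\mathbf s$ is any map from data sets to $\mathbb R^d$, and $\mathbf s^*$ denotes the released value.

Throughout, $0<\epsilon\le1$, $0<\delta<1$ and
$$t=\log(4/\delta).$$
The letters $c,C$ denote positive absolute constants, $|\cdot|$ is the Euclidean norm, and $\preceq$ is the positive semidefinite order.

### 2.2 local sensitivity set

**Definition 1.** For an integer $R\ge0$, the local sensitivity set of radius $R$ is
$$K_R(\mathbf x)=\{\mathbf s(\mathbf y)-\mathbf s(\mathbf y'):\ \operatorname{dist}(\mathbf x,\mathbf y)\le R,\ \operatorname{dist}(\mathbf y,\mathbf y')\le1\}.$$

The largest $l_p$ norm in $K_0(\mathbf x)$ is the $l_p$ local sensitivity, and its supremum over $\mathbf x$ is the $l_p$ GS. The set also records the directions of the changes.

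**Definition 2.** A *cost* $L$ is a seminorm on symmetric $d\times d$ matrices that is positive on every nonzero positive semidefinite matrix. For nonempty bounded $K\subset\mathbb R^d$, let
$$\gamma_L(K)=\min\{L(B)^{1/2}:\ vv^\top\preceq B\text{ for all }v\in K\}.$$
Set $\gamma_L(K)=\infty$ if $K$ is unbounded. We write $\gamma$ for the case $L=|\operatorname{tr}|$.

The constraint says that $K$ lies in the ellipsoid with matrix $B$. Applied to a noise covariance, the trace is the mean squared error (MSE). Other costs are the largest coordinate variance and, for $q\ge2$, the $l_{q/2}$ norm of the diagonal, which governs the $l_q$ error of Gaussian noise. Quantities of this kind are studied in [4, 5].

The next claim follows an argument of [4] and explains why $\gamma_L$ is the right benchmark (the proof is in Appendix A).

**Claim 3.** Let $\delta\le\epsilon^2/4$, and let $Z$ have finite covariance. If $Z$ and $Z+v$ are $(\epsilon,\delta)$-indistinguishable for all $v\in K$, then $L(\operatorname{Cov}Z)\ge\gamma_L(K)^2/(36\epsilon^2)$.

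When $K$ is public, Gaussian noise attains cost $Ct\,\gamma_L(K)^2/\epsilon^2$.

### 2.3 a stable choice of covariance

A covariance that depends on the data can itself disclose information. One draw from it is safe if the covariances at neighboring data sets are close in the metric
$$\mathsf D(\Sigma,\Sigma')=\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_F.$$
We therefore need an enclosing ellipsoid that is cheap and also moves slowly with the set. We describe a set $K$ by the seminorm $h(u)=\sup_{v\in K}|\langle v,u\rangle|$.

**Theorem 4.** Fix a cost $L$ and a real $k>0$. For every seminorm $h$ on $\mathbb R^d$, the convex function
$$F_h(\Sigma)=\frac k2L(\Sigma)+\log\int_{\mathbb R^d}\exp\Big(\sqrt k\,h(u)-\frac12u^\top\Sigma u\Big)\,du \tag{1}$$
has a unique minimizer $\Sigma_h$ among positive definite matrices.

a) Suppose $h(u)^2\le u^\top Bu$ for all $u$, where $L(B)\le1$. Then $L(\Sigma_h)\le8+2d/k$. Also, $v^\top\Sigma_h^{-1}v\le4$ for every $v$ with $\langle v,\cdot\rangle\le h$.

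b) Suppose $|h(u)-h'(u)|^2\le u^\top Bu$ for all $u$. Then $\mathsf D(\Sigma_h,\Sigma_{h'})\le k\sqrt{2L(B)}$.

The proof is in Appendix B. Informally, $k$ is the number of directions to which the ellipsoid adapts, and $2d/k$ pays for a common floor in the others. The Lipschitz constant in part b) does not depend on $d$.

### 2.4 locally shaped Gaussian mechanism of $(\epsilon,\delta)$-DP

**Definition 5.** Fix $G>0$ and an integer $R\ge12t/\epsilon$. Put $r=\lfloor R/2\rfloor$, $k=\epsilon r/(30t)$ and $A=2t/\epsilon+1$. Call $\mathbf x$ *regular* if $\gamma_L(K_r(\mathbf x))\le G$. For regular $\mathbf x$, let
$$h_{\mathbf x}(u)=\frac1G\ \sup_{\mathbf y:\operatorname{dist}(\mathbf x,\mathbf y)<r}\Big(1-\frac{\operatorname{dist}(\mathbf x,\mathbf y)}r\Big)\sup_{v\in K_0(\mathbf y)}|\langle v,u\rangle|.$$
The *locally shaped Gaussian mechanism* has two steps.

1. Draw $\zeta$ with density proportional to $e^{-\epsilon|\zeta|/2}$ on $[-A,A]$. Let $D(\mathbf x)$ be the distance from $\mathbf x$ to the nearest irregular data set. If $D(\mathbf x)+\zeta\le A+1$, output $\perp$.
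2. Otherwise output $\mathbf s^*\sim N\big(\mathbf s(\mathbf x),\ 1024\,tG^2\epsilon^{-2}\,\Sigma_{h_{\mathbf x}}\big)$.

Step 1 is propose-test-release [10]. The covariance in step 2 is never published.

**Theorem 6.** For every query and every cost, the mechanism of Definition 5 is $(\epsilon,\delta)$-DP. At every $\mathbf x$ with $\gamma_L(K_R(\mathbf x))\le G$, it never outputs $\perp$, it is unbiased, and
$$L(\operatorname{Cov}\mathbf s^*)\le C\,\frac{tG^2}{\epsilon^2}\Big(1+\frac{dt}{\epsilon R}\Big). \tag{2}$$

The proof is in Appendix C. Privacy holds on all data sets, and the GS may be infinite. For $R\ge dt/\epsilon$, the bound is within a constant of the usual Gaussian calibration for a public ellipsoid. For example, if $K_R(\mathbf x)$ lies in the unit ball of an unknown $m$-dimensional subspace, the MSE is then $O(tm/\epsilon^2)$. Spherical noise has MSE of order $td/\epsilon^2$.

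The public bound can be replaced by a smooth upper bound in the sense of [7].

**Corollary 7.** Let $R\ge12t/\epsilon$. Let $G(\cdot)$ be a finite positive function with $G(\mathbf x)\ge\gamma_L(K_R(\mathbf x))$ for all $\mathbf x$, and $G(\mathbf x)\le e^{\epsilon/t}G(\mathbf x')$ for all neighbors. Then some unbiased $(2\epsilon,2\delta)$-DP mechanism satisfies Eqn (2) at every $\mathbf x$, with $G(\mathbf x)$ in place of $G$.

## 3 Lower Bound on the Radius

The dependence on $d/(\epsilon R)$ in Eqn (2) is necessary, even for biased, non-Gaussian or non-additive mechanisms.

**Theorem 8.** Let $d\ge2$ and $\delta\le(\epsilon/10d)^2$, and let $R\ge1/\epsilon$ be an integer. Put $\ell=\lceil\log_2(d/\epsilon)\rceil$. There are a record space, a sample size, a query $\mathbf s$ and a bound $G>0$ with the following property. For every $(\epsilon,\delta)$-DP mechanism there is a data set $\mathbf x$ with $\gamma(K_R(\mathbf x))\le G$ on which, with probability at least $1/2$, either $\mathbf s^*=\perp$ or
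$$|\mathbf s^*-\mathbf s(\mathbf x)|\ge c\,\frac G\epsilon\Big(1+\frac1{\ell^4}\sqrt{\frac d{\epsilon R}}\Big). \tag{3}$$

In this range $\ell\le t$, so Theorems 6 and 8 agree up to a power of $t$ for Euclidean error.

The proof is in Appendix D. The hard query is a robust mean of Gaussian data whose covariance is randomly rotated and has a power-law spectrum. We apply the fingerprinting method [17], in its score form [18, 19], twice. Applied to the mean, it shows that the error must be large in the leading directions. Applied to the rotation, it shows that a private mechanism cannot put much more error per direction there than in the remaining directions. The error must therefore be large in a constant fraction of all directions.

## 4 Coordinate-wise Local Sensitivity

The calibrations in [2] use the sensitivities of the individual coordinates. Their local versions are
$$\Delta_{j,R}(\mathbf x)=\sup\{|v_j|:v\in K_R(\mathbf x)\}.$$
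The condition $\sum_j\Delta_{j,R}(\mathbf x)\le G$ implies $\gamma(K_R(\mathbf x))\le G$, by taking $B=G\operatorname{diag}(\Delta_{j,R}(\mathbf x))$. Under this stronger condition the axes are public, and a much smaller radius suffices.

**Theorem 9.**

a) For every query, $G>0$ and integer $R\ge12t/\epsilon$, there is an $(\epsilon,\delta)$-DP mechanism that, at every $\mathbf x$ with $\sum_j\Delta_{j,R}(\mathbf x)\le G$, is unbiased and has
$$\mathbb E|\mathbf s^*-\mathbf s(\mathbf x)|^2\le C\,\frac{tG^2}{\epsilon^2}\Big(1+\frac{dt^2}{\epsilon^2R^2}\Big).$$

b) Under the assumptions of Theorem 8, there are a query and $G>0$ with the following property. For every $(\epsilon,\delta)$-DP mechanism there is a data set $\mathbf x$ with $\sum_j\Delta_{j,R}(\mathbf x)\le G$ on which, with probability at least $1/2$, either $\mathbf s^*=\perp$ or
$$|\mathbf s^*-\mathbf s(\mathbf x)|\ge c\,\frac G\epsilon\Big(1+\frac{\sqrt d}{\epsilon R\log d}\Big).$$

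The proof is in Appendix E. An upper bound of the same form as part a) appears for subgaussian means in [16]. The query that forces the second term in part b) is the coordinate-wise trimmed mean.

## 5 Discussion

For an arbitrary query, the local sensitivity set can replace the global one in the design of Gaussian noise. Up to logarithmic factors, and for small $\delta$, the radius needed in the worst case is $\sqrt d/\epsilon$ when the axes are known and $d/\epsilon$ when they are not. Theorems 6, 8 and 9 also give the loss at smaller radii, down to order $\log(1/\delta)/\epsilon$.

Several questions remain. The logarithmic factors in our bounds do not match. The lower bounds concern Euclidean error and the worst query, so particular queries may need a smaller radius. We have not treated pure DP. Finally, the program in Eqn (1) is convex, but evaluating it requires the local sensitivity set and a $d$-dimensional integral. It would be useful to find classes of queries for which this can be done efficiently.

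# Appendix

We use three standard facts. Here $g$ is a standard Gaussian vector and $\tau>0$.

- **(F1)** If $f$ is $\lambda$-Lipschitz, then $\log\mathbb Ee^{f(g)}\le\mathbb Ef(g)+\lambda^2/2$ and $\Pr(f(g)>\mathbb Ef(g)+\tau)\le e^{-\tau^2/(2\lambda^2)}$ [20].
- **(F2)** For symmetric $H$, $\Pr(g^\top Hg-\operatorname{tr}H>2\|H\|_F\sqrt\tau+2\|H\|_{op}\tau)\le e^{-\tau}$ [20].
- **(F3)** Let $X$ have $m$ rows and independent standard Gaussian entries, and let $H$ be fixed. With probability at least $1-2e^{-\tau}$, every unit vector $v$ satisfies $\big||XHv|-\sqrt m|Hv|\big|\le C(\|H\|_F+\sqrt\tau\|H\|_{op})$ [21].

## A Proof of Claim 3

The following comparison is standard in fingerprinting arguments. For a random variable, write $\|T\|_2=(\mathbb ET^2)^{1/2}$.

**Lemma 10.** If real random variables $T,T'$ have finite second moments and $(\epsilon,\delta)$-indistinguishable laws, then
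$$|\mathbb ET-\mathbb ET'|\le2\epsilon\,\mathbb E|T'|+\sqrt\delta\,(\|T\|_2+\|T'\|_2).$$

*Proof.* Their densities $p,q$ with respect to a common measure satisfy
$$|p-q|\le(e^\epsilon-1)q+(p-e^\epsilon q)_++(q-e^\epsilon p)_+.$$
The last two terms have mass at most $\delta$ and are bounded by $p$ and $q$, respectively. Multiply by the absolute value of the variable and integrate, using Cauchy–Schwarz and $e^\epsilon-1\le2\epsilon$. ∎

For the claim, fix $v\in K$ and $u\in\mathbb R^d$. Put $a=\langle v,u\rangle$, $T'=\langle Z-\mathbb EZ,u\rangle$, $T=T'+a$ and $\sigma=\|T'\|_2$. The lemma gives $|a|\le2\epsilon\sigma+\frac\epsilon2(2\sigma+|a|)$, so $|a|\le6\epsilon\sigma$. Hence $vv^\top\preceq36\epsilon^2\operatorname{Cov}Z$ for all $v\in K$. ∎

## B Proof of Theorem 4

We start with an inequality of Cramér–Rao type.

**Lemma 11.** Let $\varphi$ be convex and Lipschitz on $\mathbb R^d$, and let $z$ have density proportional to $\exp(\varphi(z)-|z|^2/2)$. Then $\operatorname{Var}(z^\top Hz)\ge2\|H\|_F^2$ for every symmetric $H$.

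*Proof.* Mollification preserves convexity and approximates $\varphi$ uniformly. We may therefore assume that $\varphi$ is smooth, with bounded first and second derivatives. Put $V=|z|^2/2-\varphi$, so that $\nabla^2V\preceq I$.

For an affine field $X(z)=Mz+b$, let $S=\langle\nabla V,X\rangle-\operatorname{tr}M$. Integration by parts gives $\mathbb E[fS]=\mathbb E\langle\nabla f,X\rangle$. Taking $f=1$ shows that $\mathbb ES=0$. Taking $f=S$, and integrating by parts once more, gives
$$\mathbb ES^2=\mathbb E[X^\top\nabla^2V X]+\mathbb E\langle\nabla V,MX\rangle\le\mathbb E|X|^2+\operatorname{tr}M^2.$$
By Cauchy–Schwarz,
$$(\mathbb E\langle\nabla f,X\rangle)^2\le\operatorname{Var}(f)\,(\mathbb E|X|^2+\operatorname{tr}M^2).$$

With $X=b$ and $f=\langle b,z\rangle$, this gives $\mathbb E\langle b,z\rangle^2\ge|b|^2$. Hence $a:=\mathbb E|Hz|^2\ge\|H\|_F^2$. With $X=Hz$ and $f=z^\top Hz$, it gives $4a^2\le\operatorname{Var}(f)(a+\|H\|_F^2)\le2a\operatorname{Var}(f)$. Thus $\operatorname{Var}(f)\ge2a\ge2\|H\|_F^2$. ∎

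**Existence and uniqueness.** Let $\nu_{h,\Sigma}$ be the probability density proportional to the integrand in Eqn (1). For symmetric $\Delta$, put $Q(u)=u^\top\Delta u/2$. The first and second derivatives of the log-integral in direction $\Delta$ are $-\mathbb E_\nu Q$ and $\operatorname{Var}_\nu Q$. Lemma 11, applied to $z=\Sigma^{1/2}u$, gives
$$\operatorname{Var}_{\nu_{h,\Sigma}}Q\ge\tfrac12\|\Sigma^{-1/2}\Delta\Sigma^{-1/2}\|_F^2. \tag{B.1}$$
So $F_h$ is strictly convex. With $\Psi(\Sigma)=kL(\Sigma)-\log\det\Sigma$, a change of variables gives
$$F_h(\Sigma)=\tfrac12\Psi(\Sigma)+\log\mathbb E\,e^{\sqrt k\,h(\Sigma^{-1/2}g)}+\tfrac d2\log(2\pi). \tag{B.2}$$
The middle term is nonnegative. On the positive semidefinite cone, $L$ is at least a positive multiple of the trace. So $\Psi$, and with it $F_h$, has compact sublevel sets in the positive definite cone. The minimizer therefore exists and is unique.

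**Part a).** Let $\Sigma_\star$ minimize $\Psi$. Perturbing it in direction $B$, and using the subadditivity of $L$, gives $\operatorname{tr}(\Sigma_\star^{-1}B)\le kL(B)\le k$.

Consider $\Sigma_1=\Sigma_\star+B$, which satisfies $\Psi(\Sigma_1)\le\Psi(\Sigma_\star)+k$. The function $h(\Sigma_1^{-1/2}g)$ is at most $|B^{1/2}\Sigma_1^{-1/2}g|$. The latter is 1-Lipschitz in $g$ and has second moment $\operatorname{tr}(\Sigma_1^{-1}B)\le k$. By (F1), the middle term of Eqn (B.2) at $\Sigma_1$ is at most $3k/2$. Since $F_h(\Sigma_h)\le F_h(\Sigma_1)$,
$$\tfrac12\big(\Psi(\Sigma_h)-\Psi(\Sigma_\star)\big)+\log\mathbb E\,e^{\sqrt k\,h(\Sigma_h^{-1/2}g)}\le2k.$$
Both terms on the left are nonnegative. If $\langle v,\cdot\rangle\le h$, the second is at least $k\,v^\top\Sigma_h^{-1}v/2$, so $v^\top\Sigma_h^{-1}v\le4$. The first gives
$$4k\ge\Psi(\Sigma_h)-\Psi(\Sigma_\star)\ge\Psi(\Sigma_h)-\Psi(\Sigma_h/2)=\tfrac k2L(\Sigma_h)-d\log2.$$
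Hence $L(\Sigma_h)\le8+2d/k$.

**Part b).** For $\tau\in[0,1]$, let $h_\tau=(1-\tau)h+\tau h'$ and $\Sigma(\tau)=\Sigma_{h_\tau}$. Write $\mathbb E_\tau$ for expectation under $\nu_{h_\tau,\Sigma(\tau)}$. The minimizers are unique and lie in a common compact set, and the objective is jointly continuous. So $\Sigma(\tau)$ is continuous. Perturbing $\Sigma(\tau)$ in direction $B$ gives
$$\mathbb E_\tau[u^\top Bu]\le kL(B). \tag{B.3}$$

Fix $0\le a<b\le1$, and put $\Delta=\Sigma(b)-\Sigma(a)$ and $Q=u^\top\Delta u/2$. Optimality at the two endpoints and convexity of $L$ give
$$\mathbb E_aQ\le\tfrac k2\big(L(\Sigma(b))-L(\Sigma(a))\big)\le\mathbb E_bQ.$$
For $\theta\in[0,1]$, let $\Sigma_\theta=\Sigma(a)+\theta\Delta$ and $\nu_\theta=\nu_{h_{a+\theta(b-a)},\Sigma_\theta}$. Then $\nu_\theta\propto e^{\theta(f-Q)}\nu_0$, where $f=(b-a)\sqrt k\,(h'-h)$. Therefore
$$0\le\mathbb E_bQ-\mathbb E_aQ=\int_0^1\big(\operatorname{Cov}_{\nu_\theta}(Q,f)-\operatorname{Var}_{\nu_\theta}Q\big)\,d\theta.$$
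Cauchy–Schwarz now gives $\int\operatorname{Var}_{\nu_\theta}Q\,d\theta\le\int\operatorname{Var}_{\nu_\theta}f\,d\theta$.

The metric $\mathsf D$ is the Riemannian distance for the length element $\|\Sigma^{-1/2}\,d\Sigma\,\Sigma^{-1/2}\|_F$ [22, Chapter 6]. Using the straight path and Eqn (B.1),
$$\mathsf D(\Sigma(a),\Sigma(b))^2\le\int_0^1\|\Sigma_\theta^{-1/2}\Delta\Sigma_\theta^{-1/2}\|_F^2\,d\theta\le2k(b-a)^2\int_0^1\mathbb E_{\nu_\theta}[u^\top Bu]\,d\theta.$$
By Eqn (B.3) and uniform continuity, the last integral is at most $kL(B)+o(1)$, uniformly as $b-a\to0$. Take square roots, sum over a partition of $[0,1]$, and let its mesh tend to zero. This gives $\mathsf D(\Sigma_h,\Sigma_{h'})\le k\sqrt{2L(B)}$. ∎

## C Proofs of Theorem 6 and Corollary 7

Comparisons like the next one are used in [12, 13, 14].

**Lemma 12.** If $\mathsf D(\Sigma,\Sigma')\le\epsilon/(20t)$ and $|\Sigma^{-1/2}(m-m')|\le\epsilon/(16\sqrt t)$, then $P=N(m,\Sigma)$ and $Q=N(m',\Sigma')$ satisfy $P(E)\le e^{\epsilon/2}Q(E)+\delta/2$ for all events $E$.

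*Proof.* Put $\theta=\mathsf D(\Sigma,\Sigma')$, $a=\Sigma^{-1/2}(m-m')$ and $U=\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}$. Then $\|U\|_{op}\le2$, $\|U-I\|_F\le2\theta$ and $\operatorname{tr}(U-I)-\log\det U\le\theta^2$. At the point $m+\Sigma^{1/2}g$, the log-likelihood ratio is
$$\tfrac12\big[g^\top(U-I)g-\operatorname{tr}(U-I)\big]+\tfrac12\big[\operatorname{tr}(U-I)-\log\det U\big]+a^\top Ug+\tfrac12a^\top Ua.$$
By (F1) and (F2), it is at most $4\theta t+\theta^2/2+2|a|\sqrt{2t}+|a|^2\le\epsilon/2$, except with probability $2e^{-t}=\delta/2$. ∎

**Privacy.** Let $\mathbf x,\mathbf x'$ be neighbors. If either is irregular, then $D\le1$ at both, and both outputs are $\perp$. Suppose that both are regular.

The function $D$ changes by at most 1, and $\zeta$ has mass at most $e^{-t}$ on each of $[A-1,A]$ and $[-A,1-A]$. So the outcomes of step 1 are $(\epsilon/2,\delta/4)$-indistinguishable.

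Choose $B$ with $L(B)\le1$ and $vv^\top\preceq G^2B$ for all $v\in K_r(\mathbf x)$. Then $h_{\mathbf x}(u)^2\le u^\top Bu$. The weights $(1-\operatorname{dist}(\cdot,\mathbf y)/r)_+$ at $\mathbf x$ and $\mathbf x'$ differ by at most $1/r$, and both vanish unless $\operatorname{dist}(\mathbf x,\mathbf y)\le r$. Hence
$$|h_{\mathbf x}(u)-h_{\mathbf x'}(u)|^2\le u^\top Bu/r^2.$$
By Theorem 4b), the two covariances are at distance at most $\sqrt2k/r\le\epsilon/(20t)$.

The vector $v=(\mathbf s(\mathbf x)-\mathbf s(\mathbf x'))/G$ satisfies $\langle v,\cdot\rangle\le h_{\mathbf x}$. By Theorem 4a), the standardized difference of the means is at most $2\epsilon/(32\sqrt t)$. Lemma 12 applies, and by symmetry it also applies with $\mathbf x,\mathbf x'$ exchanged. Composing the two steps proves $(\epsilon,\delta)$-DP.

**Accuracy.** If $\gamma_L(K_R(\mathbf x))\le G$, then every data set within distance $R-r$ of $\mathbf x$ is regular. So $D(\mathbf x)\ge R/2+1>2A+1$, and step 2 always runs. Theorem 4a) and $r\ge R/3$ give Eqn (2). ∎

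**Proof of Corollary 7.** With $\zeta$ as in step 1, release $G(\mathbf x)\exp((\epsilon/t)(A+\zeta))$, rounded up to a power of 2, and call it $\hat G$. This release is $(\epsilon/2,\delta/4)$-DP, and $G(\mathbf x)\le\hat G\le2e^6G(\mathbf x)$ always. Run the mechanism of Definition 5 with bound $\hat G$ and fresh randomness. Privacy follows by composition. Given $\hat G$, the output is unbiased and obeys Eqn (2), so convexity of $L$ gives the stated bound. ∎

## D Proof of Theorem 8

We may replace an output $\perp$ by $0$. It suffices to give a query for each of the two terms in Eqn (3), and then use the one with the larger bound.

### D.1 the first term

Take $n=\lceil1/\epsilon\rceil$ records in $[0,1]$, the query $(\sum_ix_i,0,\dots,0)$ and $G=1$. Consider 21 data sets with sums $i/(20\epsilon)$, for $0\le i\le20$.

Suppose that on each of them the error is below $1/(40\epsilon)$ with probability above $1/2$. By group privacy, the output on the first data set then falls in each of 21 disjoint balls with probability at least $e^{-2}/2-n\delta>1/20$. This is impossible.

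### D.2 the data

Let $C_1$, and then $C_2$, be sufficiently large absolute constants. In this appendix, put
$$n=40\ell R,\qquad k=\lceil C_2\ell^2\epsilon n\rceil\le C\ell^3\epsilon R,\qquad\rho=\frac{\sqrt{kd}}{50\epsilon n}.$$
If $k>d$, the second term in the parentheses of Eqn (3) is bounded, and Section D.1 suffices. So assume $k\le d$.

Let $d_j=2^jk$, and let $J$ be maximal with $d':=d_0+\dots+d_J\le d$. Then $d_J\ge d/4$ and $J+1\le\ell$. We work in $\mathbb R^{d'}$, padding the query with zeros and projecting the output onto $\mathbb R^{d'}$. Let $P_0,\dots,P_J$ be the projections onto coordinate blocks of sizes $d_0,\dots,d_J$. Define
$$\Lambda=\sum_l2^{-l}P_l,\qquad T_j=\sum_l2^{-\max(j,l)}P_l.$$
Then $\operatorname{tr}\Lambda\le\ell k$ and $\Lambda\preceq\sum_j2^jT_j^2\preceq3\Lambda$. For orthogonal $O$, put $\Lambda_O=O\Lambda O^\top$ and $\|v\|_O=|\Lambda_O^{-1/2}v|$.

Draw $O$ from Haar measure and, independently, $\mu\sim N(0,\rho^2I)$. Let $m_j=\lceil C_1\ell^2(1+d_j/n)\rceil$. Record $i$, for $1\le i\le n$, consists of the vectors
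$$\xi_i=\mu+OT_0g_i,\qquad w_{ija}=OT_jg_{ija}\quad(0\le j\le J,\ 1\le a\le m_j),$$
where all the $g$'s are independent standard Gaussian vectors. The $w$'s let the query determine $\Lambda_O$ up to constant factors.

For any record, let $q_i(u)=\sum_j(2^j/m_j)\sum_a\langle w_{ija},u\rangle^2$. Let $\mathcal T_O$ be the collection of data sets such that, for every set $I$ of $n/2$ records and every $u$,
$$\tfrac14u^\top\Lambda_Ou\le\frac1{|I|}\sum_{i\in I}q_i(u)\le9u^\top\Lambda_Ou. \tag{D.1}$$
Call $\mathbf x$ *typical* for $(\mu,O)$ if $\mathbf x\in\mathcal T_O$ and $\|\xi_i-\mu\|_O\le2\sqrt{\ell k}$ for all $i$.

**Lemma 13.** The random data set is typical with probability at least $0.98$.

*Proof.* Put $H_j=2^{j/2}T_j\Lambda^{-1/2}=\sum_l2^{-|j-l|/2}P_l$. Then $\|H_j\|_{op}=1$ and $\|H_j\|_F^2\le\ell d_j$.

Take $u=O\Lambda^{-1/2}v$ with $|v|=1$, so that $u^\top\Lambda_Ou=1$. The middle expression of Eqn (D.1) equals $\sum_j|X_jH_jv|^2/(m_j|I|)$, where $X_j$ has rows $g_{ija}$ for $i\in I$ and $a\le m_j$.

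Apply (F3) with $\tau=2n$ to every $I$ and $j$. Except with probability $2\ell\,2^ne^{-2n}<0.01$, each $|X_jH_jv|/\sqrt{m_j|I|}$ is within $C/\sqrt{C_1\ell}\le1/(2\sqrt\ell)$ of $|H_jv|$. The square root of the middle expression is then within $1/2$ of $(\sum_j|H_jv|^2)^{1/2}\in[1,\sqrt3]$. This proves Eqn (D.1).

Also, $\|\xi_i-\mu\|_O=|\Lambda^{1/2}g_i|$. By (F1), the second condition fails with probability at most $ne^{-\ell k/2}<0.01$, since $n\le k/\epsilon\le2^\ell$. ∎

### D.3 the query

For any data set $\mathbf y$, define the norm
$$\|v\|_{\mathbf y}=\sup_O\ e^{-(\ell/n)\operatorname{dist}(\mathbf y,\mathcal T_O)}\|v\|_O.$$
It changes by a factor of at most $e^{\ell/n}$ between neighbors. Let $b=48\sqrt{\ell k}$ and $\psi(z)=\min\{1,(2-z/b)_+\}$. Using the $\xi$'s of $\mathbf y$, set
$$\omega_i=\Big(\frac1n\sum_{i'}\psi(\|\xi_i-\xi_{i'}\|_{\mathbf y})-\frac12\Big)_+,\qquad\mathbf s(\mathbf y)=\frac{\sum_i\omega_i\xi_i}{\sum_i\omega_i},$$
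with $\mathbf s(\mathbf y)=0$ if all weights vanish. These weights follow the idea of FriendlyCore [23].

**Lemma 14.** If $\mathbf x$ is typical, then $\mathbf s(\mathbf x)=\frac1n\sum_i\xi_i$ and $\gamma(K_R(\mathbf x))\le G:=144\ell k/R$.

*Proof.* Consider any $O'$. If $\operatorname{dist}(\mathbf x,\mathcal T_{O'})\le n/2$, then Eqn (D.1) holds for $O$ and $O'$ on a common set $I$. So $\Lambda_O\preceq36\Lambda_{O'}$, and $\|v\|_{O'}\le6\|v\|_O$. Otherwise the discount factor is at most $e^{-\ell/2}$, while $\|v\|_{O'}\le2^{J/2}\|v\|_O$. Thus $\|v\|_O\le\|v\|_{\mathbf x}\le6\|v\|_O$.

Now let $\operatorname{dist}(\mathbf x,\mathbf y)\le R+1$. Since $R+1\le n/(20\ell)$,
$$\tfrac12\|v\|_O\le\|v\|_{\mathbf y}\le12\|v\|_O.$$
Any two unchanged records are within $\|\cdot\|_{\mathbf y}$-distance $b$. So each unchanged record has weight at least $0.45$, and $\sum_i\omega_i\ge n/3$. When $\mathbf y=\mathbf x$, all weights equal $1/2$, which proves the first assertion. A record of positive weight is within $\|\cdot\|_{\mathbf y}$-distance $2b$ of an unchanged record, so it satisfies $\|\xi_i-\mu\|_O\le5b$.

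Let $\mathbf y,\mathbf y'$ be neighbors within distance $R+1$ of $\mathbf x$. The map $\tau\mapsto\psi(e^\tau z)$ is 2-Lipschitz. So the weight of each common record changes by at most $(1+2\ell)/n$. The two measures that put mass $\omega_i$ at $\xi_i$ therefore differ by at most $4\ell$ in total variation norm. After normalization they differ by at most $24\ell/n$. Hence
$$\|\mathbf s(\mathbf y)-\mathbf s(\mathbf y')\|_O\le5b\cdot24\ell/n=3b/R.$$
Taking $B=(3b/R)^2\Lambda_O$ in Definition 2 completes the proof. ∎

### D.4 two fingerprinting arguments

**Lemma 15.** For the random data set of Section D.2, every $(\epsilon,\delta)$-DP mechanism has $\Pr(|\mathbf s^*-\mu|<\rho)\le1/4$.

*Proof.* Let $\Pi$ be the Euclidean projection onto the centered ball of radius $\rho$. Put
$$W=O^\top\Pi(\mathbf s^*-\mu),\qquad e_j=\mathbb E|P_jW|^2/d_j,\qquad e_*=\max_je_j.$$
For a fixed $i$, define $W'$ in the same way after resampling record $i$ given $(\mu,O)$. Then $W'$ has the law of $W$ and is independent of the $g$'s in the original record $i$. Any function of $W$ and those $g$'s is $(\epsilon,\delta)$-indistinguishable from the same function with $W'$ in place of $W$.

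*Step 1: the rotation.* Fix $j<J$, a coordinate $p$ in block $j$, and a coordinate $q$ in block $j+1$. Let $E$ have entries $E_{pq}=1$ and $E_{qp}=-1$, and zeros elsewhere. Differentiate along $O\mapsto Oe^{\theta E}$ at $\theta=0$, holding $\mu$, the data and the output fixed.

The derivative of $W_pW_q$ is $W_p^2-W_q^2$. Consider one vector $OT_lg$, where $T_l$ has diagonal entries $\sigma_p,\sigma_q$ at these coordinates. The derivative of its log-density is $(\sigma_q/\sigma_p-\sigma_p/\sigma_q)g_pg_q$. This equals $-\frac32g_pg_q$ if $l\le j$, and $0$ otherwise.

By invariance of Haar measure, the derivative of $W_pW_q$ times the density integrates to zero. Differentiation under the integral is valid because $W$ is bounded and the Gaussian covariances range over a compact set of positive definite matrices. Summing over $p$ and $q$ gives
$$d_jd_{j+1}(e_j-e_{j+1})=\frac32\sum_{i=1}^n\mathbb E[W^\top S_iW],\qquad S_i=\sum(P_jg)(P_{j+1}g)^\top. \tag{D.2}$$
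The last sum runs over $g_i$ and the $g_{ila}$ with $l\le j$. It has $M_j=1+\sum_{l\le j}m_l$ terms.

Let $T=W^\top S_iW$ and $T'=W'^\top S_iW'$. Given $W'$, the variable $T'$ has mean zero and variance $M_j|P_jW'|^2|P_{j+1}W'|^2$. Hence $\mathbb E|T'|\le\sqrt{M_jd_jd_{j+1}}\,e_*$. Since $\mathbb E\|S_i\|_F^2=M_jd_jd_{j+1}$, both $\|T\|_2$ and $\|T'\|_2$ are at most $\rho^2\sqrt{M_jd_jd_{j+1}}$. Lemma 10 and Eqn (D.2) give
$$e_j-e_{j+1}\le\kappa_j\Big(e_*+\frac{\rho^2}d\Big),\qquad\kappa_j=\frac{3\epsilon n\sqrt{M_j}}{d_j}.$$

We have $M_j\le CC_1\ell^2(j+1+d_j/n)$ and $d_j\ge2^jC_2\ell^2\epsilon n$. Therefore $\sum_j\kappa_j\le C\sqrt{C_1/C_2}\le1/2$. Summing from the index that attains $e_*$ gives $e_*-e_J\le\frac12(e_*+\rho^2/d)$. Since $e_J\le\rho^2/d_J\le4\rho^2/d$,
$$e_0\le e_*\le9\rho^2/d. \tag{D.3}$$

*Step 2: the mean.* The Jacobian of $\Pi$ is positive semidefinite almost everywhere and equals $I$ inside the ball. So the divergence in $\mu$ of the field $OP_0O^\top\Pi(\mathbf s^*-\mu)$ is at most $-k\mathbf 1\{|\mathbf s^*-\mu|<\rho\}$. The gradient in $\mu$ of the joint log-density is $\sum_iOT_0^{-1}g_i-\mu/\rho^2$. Integrating by parts, and using $P_0T_0^{-1}=P_0$,
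$$k\Pr(|\mathbf s^*-\mu|<\rho)\le\sum_i\mathbb E\langle P_0W,g_i\rangle-\rho^{-2}\,\mathbb E\langle P_0W,O^\top\mu\rangle.$$
The last term has absolute value at most $\sqrt k$. By Lemma 10 and Eqn (D.3), each summand is at most
$$2\epsilon\sqrt{ke_0}+2\sqrt\delta\,\rho\sqrt k\le7\epsilon\rho\sqrt{k/d}.$$
By the choice of $\rho$, the probability is at most $7/50+k^{-1/2}\le1/4$. ∎

### D.5 conclusion

The sample mean $\bar\xi$ satisfies $\mathbb E|\bar\xi-\mu|^2\le2k/n$. Since $d\ge k\ge C_2\epsilon n$, Markov's inequality gives $|\bar\xi-\mu|\le\rho/2$ with probability at least $0.9$.

By Lemmas 13–15, with probability at least $0.75-0.1-0.02>1/2$, the data set is typical and $|\mathbf s^*-\mathbf s(\mathbf x)|\ge\rho/2$. So some fixed typical data set has this error with probability above $1/2$. Finally,
$$\frac{\rho/2}{G/\epsilon}\ge\frac c{\ell^2}\sqrt{\frac dk}\ge\frac{c'}{\ell^4}\sqrt{\frac d{\epsilon R}}.\qquad∎$$

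## E Proof of Theorem 9

**Part a).** Use Definition 5 with two changes. Call $\mathbf x$ regular if $\sum_j\Delta_{j,r}(\mathbf x)\le G$. With $k=\epsilon r/(40t)$, replace $\Sigma_{h_{\mathbf x}}$ by
$$\Sigma_{\mathbf x}=\operatorname{diag}\big((b_j(\mathbf x)+1/k)^2\big),\qquad b_j(\mathbf x)=\sup_{\mathbf y:\operatorname{dist}(\mathbf x,\mathbf y)<r}\Big(1-\frac{\operatorname{dist}(\mathbf x,\mathbf y)}r\Big)\sqrt{\frac{\Delta_{j,0}(\mathbf y)}G}.$$

At a regular data set, $\sum_jb_j^2\le1$, so $\operatorname{tr}\Sigma_{\mathbf x}\le2+2d/k^2$. For $v\in K_0(\mathbf x)$ we have $b_j^2\ge|v_j|/G$, and hence $v^\top\Sigma_{\mathbf x}^{-1}v\le G\sum_j|v_j|\le G^2$.

For regular neighbors, $|b_j(\mathbf x)-b_j(\mathbf x')|\le r^{-1}\sqrt{\Delta_{j,r}(\mathbf x)/G}$. Hence $\mathsf D(\Sigma_{\mathbf x},\Sigma_{\mathbf x'})\le2k/r=\epsilon/(20t)$. The argument of Appendix C now gives privacy and the stated error.

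**Part b).** Section D.1 gives the first term. For the second, put $n=16R$, $k=(40\epsilon n)^2$ and $\theta=k/d$. If $d<12800k$, the second term in the parentheses is bounded. So assume $d\ge12800k$.

*The data.* Independently for each coordinate $j$, draw $\mu_j\sim N(0,25^2)$, and draw $\sigma_j$ from the density $\pi(\sigma)=\theta/((1-\theta)\sigma^2)$ on $[\theta,1]$. Then $\mathbb E\sigma_j^2=\theta$ and $\mathbb E\sigma_j\le2\theta\log d$. Record $i$ has entries $x_{ij}=\mu_j+\sigma_jg_{ij}$.

*The query.* Let $s_j$ be the mean of the middle $n/2$ order statistics of column $j$. Put $a_j=\frac1n\sum_i|x_{ij}-\mu_j|$. After at most $R+1\le n/8$ changes, at most $n/4$ entries of the column lie outside $[\mu_j-8a_j,\mu_j+8a_j]$. So clamping the entries to this interval does not change $s_j$. Sorting is a contraction in $l_1$, and therefore
$$\Delta_{j,R}(\mathbf x)\le32a_j/n,\qquad|s_j(\mathbf x)-\mu_j|\le8a_j.$$
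By Markov's inequality, with probability at least $0.8$,
$$\sum_j\Delta_{j,R}(\mathbf x)\le G:=\frac{640k\log d}n\qquad\text{and}\qquad|\mathbf s(\mathbf x)-\mu|^2\le640k\le\frac d{20}. \tag{E.1}$$

Let $Y_j=\mathbf 1\{|s_j^*-\mu_j|<1\}$ and $f(\sigma)=\frac1d\sum_j\mathbb E[Y_j\mid\sigma_j=\sigma]$. Below, a primed statistic uses the output obtained after resampling record $i$, as in Lemma 15. Each primed statistic has mean zero.

*The scales.* Differentiating the Gaussian density gives
$$\sigma f'(\sigma)=\frac1d\sum_{i,j}\mathbb E[Y_j(g_{ij}^2-1)\mid\sigma_j=\sigma].$$
Let $\chi(\sigma)=\operatorname{sign}(f'(\sigma))/(\sigma\pi(\sigma))$. Then $|\chi(\sigma)|\le\sigma/\theta$, so $\mathbb E\chi(\sigma_j)^2\le d/k$. Also,
$$\int_\theta^1|f'|=\frac1d\sum_i\mathbb ET_i,\qquad T_i=\sum_jY_j\,\chi(\sigma_j)(g_{ij}^2-1).$$
We have $\|T_i'\|_2\le d\sqrt{2/k}$ and $\|T_i\|_2\le d\sqrt{2d/k}$. Lemma 10 gives $\mathbb ET_i\le4\epsilon d/\sqrt k$. Hence $\int|f'|\le4\epsilon n/\sqrt k=0.1$.

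*The mean.* Let $Z_j$ be $s_j^*-\mu_j$ clamped to $[-1,1]$. Integration by parts in each $\mu_j$ gives
$$k\min f\le\sum_j\mathbb E[\sigma_j^2Y_j]=\sum_i\mathbb EU_i-\frac1{25^2}\sum_j\mathbb E[Z_j\sigma_j^2\mu_j],\qquad U_i=\sum_jZ_j\sigma_jg_{ij}.$$
The term containing $\mu_j$ has absolute value at most $k/25$. We have $\|U_i'\|_2\le\sqrt k$ and $\|U_i\|_2\le\sqrt{dk}$, so Lemma 10 gives $\mathbb EU_i\le2.2\epsilon\sqrt k$. Thus $\min f\le2.2/40+1/25<0.1$.

*Conclusion.* It follows that $f\le0.2$ everywhere, so $\mathbb E\sum_jY_j\le0.2d$. With probability at least $3/4$ we have $\sum_jY_j\le0.8d$, and then $|\mathbf s^*-\mu|^2\ge d/5$.

With probability at least $0.55$, this and Eqn (E.1) both hold, and the error is at least $\sqrt{d/20}$. So some fixed data set with $\sum_j\Delta_{j,R}\le G$ has this error with probability above $1/2$. Since $G/\epsilon\le C\epsilon R\log d$, the bound follows. ∎

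# References

[1] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[2] F. Liu. Generalized Gaussian mechanism for differential privacy. arXiv:1602.06028, 2016.

[3] A. Nikolov, K. Talwar and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.

[4] A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.

[5] A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850, 2023.

[6] X. Zhang, M. Ould Haye and Y. Q. Zhao. Scale analysis and shape selection for the generalized Gaussian mechanism under approximate differential privacy. arXiv:2608.31138, 2026.

[7] K. Nissim, S. Raskhodnikova and A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.

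[8] M. Bun and T. Steinke. Average-case averages: private algorithms for smooth sensitivity and mean estimation. NeurIPS, 2019.

[9] Smooth indistinguishable distributions for differentially private mechanisms. arXiv:2612.31386, 2026.

[10] C. Dwork and J. Lei. Differential privacy and robust statistics. STOC, 2009.

[11] H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS, 2020.

[12] G. Brown, M. Gaboardi, A. Smith, J. Ullman and L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. NeurIPS, 2021.

[13] G. Brown, S. Hopkins and A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT, 2023.

[14] R. Kuditipudi, J. Duchi and S. Haque. A pretty fast algorithm for adaptive private mean estimation. COLT, 2023.

[15] X. Liu, W. Kong and S. Oh. Differential privacy and robust statistics in high dimensions. COLT, 2022.

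[16] Y. Dagan, M. I. Jordan, X. Yang, L. Zakynthinou and N. Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. NeurIPS, 2024.

[17] M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[18] G. Kamath, A. Mouzakis and V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. NeurIPS, 2022.

[19] T. T. Cai, Y. Wang and L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.

[20] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[21] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.

[22] R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

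[23] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour and U. Stemmer. FriendlyCore: practical differentially private aggregation. ICML, 2022.
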